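\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\title{Accuracy of Latent-Variable Estimation\\
in Semi-Supervised Clustering\\ with Arbitrarily Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
A mixture model assigns a probability to every clustering of a data set,
and a learning method can be judged by how closely it reproduces these probabilities in Kullback--Leibler divergence.
The known asymptotic formulas for this error keep the number of clusters fixed.
This paper removes that restriction.
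Suppose that the components belong to a compact $M$-parameter exponential family,
that a ratio $\alpha<1$ of $n$ data is labeled,
and that nothing is assumed about the number, sizes, or separation of the clusters.
We prove that the minimax error per label is asymptotic to
$\Gamma(1-\alpha)^{-1}(V/n)^{2/(M+3)}$,
where $V$ is the Jeffreys volume of the family and $\Gamma$ depends only on $M$ and $\alpha$.
We also determine the crossover from the parametric law, which takes place at $n^{(M+1)/(M+3)}$ clusters.
With suitable priors, the generative, hybrid, and discriminative Bayes estimations all attain the optimal coefficient.
For large $M$ the coefficient is explicit and has a threshold at $\alpha=1/e$.
In contrast, the usual Bayes clustering with a fixed base measure, including Dirichlet process mixtures,
has a worst-case error that does not converge to zero.
\\
{\it keywords:} Latent-variable estimation, Semi-supervised clustering,
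Generative and discriminative models, Minimax error
\end{abstract}

\section{Introduction}
In cluster analysis with a mixture model, the latent variables indicate which data come from the same component.
In applications such as record linkage, the clusters overlap and their number grows with the amount of data.
The true clustering then cannot be recovered even when the parameter is known \citep{JLD}.
What one can hope to estimate is its conditional distribution given the data.

Yamazaki measured the accuracy of such a latent-variable (LV) estimation by the Kullback--Leibler divergence per label,
and analyzed it in regular and singular unsupervised models \citep{Yam14,Yam16}.
For semi-supervised learning with $\alpha n$ labels among $n$ data,
he compared discriminative, hybrid, and generative Bayes estimations \citep{Yam15}.
At a fixed regular parameter, the discriminative error is asymptotic to
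\begin{align}
\frac{\dim\bar w}{2}\,\frac{\ln (1/\alpha)}{(1-\alpha)n}, \label{eq:yam}
\end{align}
where $\dim\bar w$ is the number of parameters of the classifier.
The other two estimations improve the coefficient by using the unlabeled data.

Since $\dim\bar w$ grows linearly with the number of clusters $K$,
Eq.~\ref{eq:yam} suggests that LV estimation breaks down as $K$ approaches $n$.
This raises three questions.
Can the distribution of the clustering be learned at all when $K$ is unrestricted?
If so, how accurately?
What are the labeled and unlabeled data worth in that situation?
Results on the posterior number of clusters \citep{MH}
and on semi-supervised classification with two components \citep{LM} concern other targets and do not answer them.

The closest work is in universal compression.
When there is neither an observable variable nor a given label,
the problem becomes that of coding the pattern of a sequence \citep{OSZ}.
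Acharya et al.\ showed that the redundancy there is $n^{1/3}$ up to logarithmic factors \citep{ADO,ADJOS},
and Han et al.\ obtained the related rate $n^{-2/3}$, again up to such factors,
for competitive distribution estimation \citep{HNSW}.
In clustering, each cluster also carries an unknown continuous parameter,
and the target is conditional on all observable data and on the given labels.

This paper answers the three questions in the minimax sense. Its contributions are the following.
\begin{enumerate}
\item The optimal error has the order $n^{-2/(M+3)}$, where $M$ is the dimension of the component parameter.
Its exact coefficient is obtained for every label ratio,
both for unrestricted $K$ and throughout the range where Eq.~\ref{eq:yam} saturates.
\item The generative estimation is minimax,
but its advantage over the other two is $O(\ln^{M+1}n/n)$ uniformly in $K$.
\item The component family affects the coefficient only through its dimension and its Jeffreys volume.
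For large $M$, label ratios below $1/e$ leave the leading term of the total error unchanged.
\item If the prior draws the component parameters independently from a fixed base measure,
no prior on the mixing ratios makes the generative estimation uniformly consistent.
\end{enumerate}

The proofs borrow several ideas.
Poisson sampling and the grouping of clusters by size come from the work on patterns \citep{ADO}.
Shuffled observations were compared with independent ones in \citep{TP,HN};
an elementary and weaker comparison suffices here.
We also use moment matching for mixtures \citep{GV}, the covering bound for mutual information \citep{YB},
and the corridor argument for thermodynamic limits \citep{Ruelle}.

Section \ref{sec:model} describes the data, and Section \ref{sec:bayes} defines the estimations and their errors.
Section \ref{sec:main} states the asymptotic results.
Section \ref{sec:dis} interprets them and examines the standard priors.
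All proofs are collected in the appendix.

\section{Data Structure and Mixture Model}
\label{sec:model}
\subsection{Formal Description}
The components form an exponential family with densities
\begin{align*}
f(x|b)=\exp\{b\cdot T(x)-\psi(b)\},\qquad b\in B\subset\R^M,\quad M\ge1,
\end{align*}
with respect to a fixed measure.
For $K\in\{1,2,\dots,\infty\}$, let $W_K$ be the set of parameters $w=(a_k,b_k)_{k=1}^K$
with $a_k\ge0$, $\sum_ka_k=1$, and $b_k\in B$.
The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are independent with the density $p(x,y|w)=a_yf(x|b_y)$.

The names of the clusters are arbitrary, and the name of an unseen cluster cannot be estimated.
We therefore record only which labels coincide:
$Y^j$ denotes the partition of $\{1,\dots,j\}$ induced by $y_1,\dots,y_j$.
The first $m$ data are labeled. We write
\begin{align*}
X_1=(x_1,\dots,x_m),\quad X_2=(x_{m+1},\dots,x_n),\quad X^j=(x_1,\dots,x_j),
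\end{align*}
and $Z^j=(X^j,Y^j)$.
The available data are $\cD=(X^n,Y^m)$, and the target is the conditional distribution $p(Y^n|\cD,w)$.
The case $m=0$ is unsupervised clustering.
The Jeffreys volume of the component family is
\begin{align*}
V=\int_B\sqrt{\det\nabla^2\psi(b)}\,db .
\end{align*}

\subsection{An Example}
\begin{example}[Gaussian mixture]
\label{ex:gauss}
Let the components be $M$-dimensional Gaussian distributions with the covariance $\sigma^2\mathrm{Id}$,
and let their means range over a box of volume $v$. Then $V=v/\sigma^M$.
\end{example}
The model used for illustration in \citep{Yam15} has $M=1$ and $K=2$.
Gaussian components with unknown covariances, Poisson components,
and products of categorical distributions also fit the present setting.

\section{The Bayes LV Estimations and Their Minimax Errors}
\label{sec:bayes}
Following \citep{Yam15}, we consider three likelihood functions:
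\begin{align*}
L_1(w,\cD)&=p(Y^m|X_1,w) &&\text{(Model 1, discriminative)},\\
L_2(w,\cD)&=p(Y^m|X_1,w)\,p(X_2|w) &&\text{(Model 2, hybrid)},\\
L_3(w,\cD)&=p(Y^m|X_1,w)\,p(X^n|w) &&\text{(Model 3, generative)}.
\end{align*}
A prior $\varphi$ on $W_K$ gives the posterior $\varphi_i(dw|\cD)\propto L_i(w,\cD)\varphi(dw)$ and the estimation
\begin{align*}
p_{i,\varphi}(Y^n|\cD)=\int p(Y^n|\cD,w)\,\varphi_i(dw|\cD).
\end{align*}
The total error of an arbitrary estimation $\hat p(Y^n|\cD)$ at the true parameter $w$ is
\begin{align*}
R(w,\hat p)=E_w\bigg[\ln\frac{p(Y^n|\cD,w)}{\hat p(Y^n|\cD)}\bigg].
\end{align*}
As in \citep{Yam15}, we divide it by the number of unlabeled data.
We study the best guarantee available to any method and to each model:
\begin{align*}
D_*(n)&=\frac1{n-m}\inf_{\hat p}\sup_{w\in W_K}R(w,\hat p),\\
D_i(n)&=\frac1{n-m}\inf_{\varphi}\sup_{w\in W_K}R(w,p_{i,\varphi})\qquad(i=1,2,3).
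\end{align*}

\section{Asymptotic Analysis of the Minimax Error}
\label{sec:main}
Put
\begin{align*}
d=M+1,\qquad \gamma=\frac{d}{d+2}=\frac{M+1}{M+3}.
\end{align*}
Thus $d$ is the number of parameters per cluster. Two conditions are used.
\begin{description}
\item[(A1)] The exponential family is minimal.
The set $B$ is a compact subset of the interior of the natural parameter space,
with positive volume and a boundary of measure zero.
\item[(A2)] $m=\lfloor\alpha n\rfloor$ for a fixed $\alpha\in[0,1)$,
and $K=K_n$ satisfies $K_n/n^\gamma\to z\in(0,\infty]$. The choice $K_n=\infty$ is allowed.
\end{description}

The coefficient of the error comes from a Gaussian system that does not involve the component family.
Let $\Theta=\{\theta_1,\dots,\theta_N\}$ be a random finite multiset in $\R^d$.
Its observation at precision $t>0$ is the unordered multiset $S_t=\{\theta_k+g_k/\sqrt t\}$,
where the $g_k$ are independent standard Gaussian vectors.
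With $I$ denoting mutual information, define
\begin{align*}
G_t(\Theta)=I(\Theta;S_t),\qquad G_0(\Theta)=0,\qquad J(\Theta)=G_1(\Theta)-G_\alpha(\Theta).
\end{align*}
The largest increment per unit volume at density $\rho$ is
\begin{align*}
c_{\alpha,\ell}(\rho)=\ell^{-d}\sup\big\{J(\Theta):\ \Theta\subset[0,\ell)^d,\ EN\le\rho\ell^d\big\}.
\end{align*}

\begin{lemma}
\label{lem:limit}
The limit $c_\alpha(\rho)=\lim_{\ell\to\infty}c_{\alpha,\ell}(\rho)$ exists
and is finite, continuous, concave, and nondecreasing on $[0,\infty)$.
As $\rho\downarrow0$, the ratio $c_\alpha(\rho)/\rho$ increases to $\frac d2\ln(1/\alpha)$,
which is read as $\infty$ for $\alpha=0$.
\end{lemma}

Define
\begin{align*}
\Phi_\alpha(z)=\sup_\rho\ V\int_0^\infty c_\alpha(\rho(s))\,s^{d/2-1}ds,
\end{align*}
where $\rho$ ranges over the nonnegative measurable functions such that
\begin{align}
V\int_0^\infty\rho(s)s^{d/2}ds\le1,\qquad V\int_0^\infty\rho(s)s^{d/2-1}ds\le z. \label{eq:feasible}
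\end{align}
Here $s$ is a rescaled cluster size.
The first constraint limits the sum of the mixing ratios, and the second limits the number of clusters.
The main result is as follows.

\begin{theorem}
\label{th:main}
Under (A1) and (A2), we have $0<\Phi_\alpha(z)<\infty$ and
\begin{align*}
D_i(n)=\frac{\Phi_\alpha(z)}{1-\alpha}\,n^{-2/(M+3)}+o\big(n^{-2/(M+3)}\big)\qquad(i=*,1,2,3).
\end{align*}
\end{theorem}

The agreement of the three models is a consequence of a nonasymptotic comparison.

\begin{theorem}
\label{th:three}
Under (A1), there is a constant $C$, depending only on the component family and $B$, such that
for all $n\ge2$, $0\le m<n$, and $K\le\infty$,
\begin{align*}
D_*(n)=D_3(n)\le D_i(n)\le D_3(n)+\frac{C\ln^{M+1}n}{n-m}\qquad(i=1,2).
\end{align*}
\end{theorem}

The next theorem evaluates the coefficient.

\begin{theorem}
\label{th:coef}
Under (A1), the following hold.
\begin{enumerate}
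\item[(i)] As $z\to0$, $\Phi_\alpha(z)/z\to\frac d2\ln(1/\alpha)$.
\item[(ii)] $\Phi_\alpha(\infty)=\Gamma_d(\alpha)V^{2/(M+3)}$,
where $\Gamma_d(\alpha)$ depends only on $d$ and $\alpha$, and
\begin{align*}
(1-\alpha^\gamma)\Gamma_d(0)\le\Gamma_d(\alpha)\le\Gamma_d(0).
\end{align*}
\item[(iii)] As $d\to\infty$, uniformly in $\alpha$,
\begin{align*}
\Gamma_d(\alpha)=\frac{d}{4\pi e}\,g(\alpha)+O(\sqrt d),\qquad
g(\alpha)=\begin{cases}1/e&\alpha\le1/e,\\ \alpha\ln(1/\alpha)&\alpha>1/e.\end{cases}
\end{align*}
\end{enumerate}
\end{theorem}

For instance, in Example \ref{ex:gauss} with $M=1$ and unrestricted $K$,
the optimal error is asymptotic to $\Gamma_2(\alpha)(1-\alpha)^{-1}\sqrt{v/(\sigma n)}$.

\section{Discussions}
\label{sec:dis}
\subsection{On the Saturation in Theorem \ref{th:main}}
The classifier of a $K$-component mixture has $(K-1)d$ parameters.
Substituting $K=zn^\gamma$ into Eq.~\ref{eq:yam} gives exactly the behavior in Theorem \ref{th:coef}(i).
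The parametric law is thus the dilute end of Theorem \ref{th:main}.
At the other end, the error no longer depends on the dimension of the parameter.

An informal count explains the change.
Clusters with about $\lambda$ data each can be told apart only up to about $V\lambda^{d/2}$ resolution cells,
and there are at most $n/\lambda$ of them.
The two numbers meet when there are about $V^{2/(d+2)}n^\gamma$ clusters.
Beyond that point, many clusters share a cell.
The distribution of the clustering then depends on them essentially through a few averages,
so their individual parameters need not be learned.
The volume $V$, which enters the parametric minimax redundancy only as an additive constant \citep{CB},
appears here in the leading term.

\subsection{The Effects of the Unlabeled and Labeled Data}
Theorem \ref{th:three} agrees with the conclusion of \citep{Yam15} that the generative model is the best of the three.
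It also limits the gain: the observable variables alone carry $O(\ln^{M+1}n)$ information about the parameter,
however many clusters there are.

The labels have a limited effect as well.
Since $1-\alpha^\gamma\ge\gamma(1-\alpha)$, Theorem \ref{th:coef}(ii) shows that, for unrestricted $K$,
the error per label at any fixed label ratio is asymptotically at least $(M+1)/(M+3)$ times the unsupervised one.
By part (iii), for large $M$ even the total error is unchanged to leading order until $\alpha$ exceeds $1/e$.
Labels inform the target distribution as well as the learner,
and the error measures the gap between the two.

\subsection{Comparison with the Standard Priors}
Finite Dirichlet mixtures, Dirichlet and Pitman--Yor process mixtures, and mixtures of finite mixtures
all draw the $b_k$ independently from a base measure.
The redundancy of the Dirichlet and Pitman--Yor partition laws was studied in \citep{SSW}.
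With observable variables, there is an obstruction that no choice of the partition law removes.

\begin{theorem}
\label{th:prior}
Assume (A1), and let $m=\lfloor\alpha n\rfloor$ with $0\le\alpha<1$.
Fix a distribution $Q$ on the natural parameter space that is not a point mass.
For each $n$, let $\varphi_n$ be any prior under which the $b_k$ are i.i.d.\ from $Q$ and independent of $(a_k)$.
Then
\begin{align*}
\liminf_{n\to\infty}\frac1{n-m}\sup_{w\in W_n}R(w,p_{3,\varphi_n})>0 .
\end{align*}
\end{theorem}

\section{Conclusion}
The conditional distribution of a clustering can be learned without any assumption on the number, sizes,
or separation of the clusters.
We determined the exact asymptotic form of the optimal error,
showed that all three Bayes models attain it, and connected it with the parametric formula.
Three limitations remain.
The coefficient for a fixed $M$ is given by a variational formula,
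and the closed form in Theorem \ref{th:coef}(iii) takes $M\to\infty$ after $n\to\infty$.
The results concern the worst case, so a particular mixture may be much easier.
Finally, the optimal priors depend on $n$ and come from a fixed-point argument; we do not give an efficient algorithm.

\section*{Appendix}
Braces denote unordered multisets, $H$ is entropy, $|A|$ is volume, and $\ln_+=\max(\ln,0)$.
We repeatedly use the variational formula
\begin{align}
I(w;S|S')=\min_r E\,\KL\big(P(S|S',w)\,\|\,r(S|S')\big). \label{eq:var}
\end{align}
It shows that this quantity is concave in the law of $w$
and subadditive over channels that act independently given $w$.
Taking a uniform mixture for $r$ gives
\begin{align}
I(w;S)\le\ln q+\sup_w\min_{j\le q}\KL\big(P(S|w)\|Q_j\big) \label{eq:cover}
\end{align}
for any laws $Q_1,\dots,Q_q$.

\subsection*{Two Lemmas on Unordered Observations}
\begin{lemma}
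\label{lem:mark}
Given $w$, let $(\xi_k,\zeta_k)$, $k\le N$, be independent pairs, where $N$ is determined by $w$.
Put $\Delta=I(w;\{(\xi_k,\zeta_k)\}\,|\,\{\xi_k\})$. For every kernel $r$,
\begin{align}
\Delta\le E\sum_k\KL\big(P(\zeta_k|\xi_k,w)\,\|\,r(\zeta_k|\xi_k)\big). \label{eq:mark}
\end{align}
If $\zeta_k\in\mathbb Z^d$ and $E\sum_k|\zeta_k-\hat\zeta(\xi_k)|_1\le\epsilon\,EN$ for some function $\hat\zeta$, then
\begin{align}
\Delta\le(1+2d)\sqrt\epsilon\,EN. \label{eq:lattice}
\end{align}
In the Gaussian system, for $0<t<t'$,
\begin{align}
0\le G_{t'}(\Theta)-G_t(\Theta)\le\tfrac d2\ln(t'/t)\,EN. \label{eq:time}
\end{align}
\end{lemma}
{\bf Proof.}
In Eq.~\ref{eq:var}, use the kernel that applies $r$ independently to each element of $\{\xi_k\}$.
If the indices $k$ are kept, the divergence between the two joint laws is the right-hand side of Eq.~\ref{eq:mark}.
Forgetting the indices cannot increase it.
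The same argument covers countably many indices
when those with an empty observation are omitted from the multisets and from the sum.

For Eq.~\ref{eq:lattice}, take $r(\zeta|\xi)\propto e^{-\beta|\zeta-\hat\zeta(\xi)|_1}$.
Its normalizer is at most $(1+2/\beta)^d$.
Bounding divergence by cross entropy gives $\Delta\le(\beta\epsilon+2d/\beta)EN$. Choose $\beta=\epsilon^{-1/2}$.

For Eq.~\ref{eq:time}, let $\xi_k$ and $\zeta_k$ be independent observations of $\theta_k$ with precisions $t$ and $t'-t$.
By sufficiency, the pair is equivalent to one observation with precision $t'$.
Let $r$ be Gaussian with mean $\xi$ and variance $1/t+1/(t'-t)$ in each coordinate.
Each term in Eq.~\ref{eq:mark} then has mean $\frac d2\ln(t'/t)$.
{\bf (End of Proof)}

\medskip
A \emph{cell with constant $L$} is a family $P_u(d\xi)=e^{u\cdot\xi-\Lambda(u)}P_0(d\xi)$, $u\in[-1,1]^d$,
such that $E_0\xi=0$ and $E_0e^{5|\xi|_1}\le L$.
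Invertible affine changes of the observation are allowed.
In the next lemma, $d$ is any positive integer.

\begin{lemma}
\label{lem:cell}
Let $\Theta$ be a random multiset of $N$ parameters in a union of $q$ cells with constant $L$.
Let $S$ be the multiset of independent observations, one from each parameter.
For $0<\kappa<1$,
\begin{align}
I(\Theta;S)\le C_\kappa^d L^2q^{1-\kappa}(EN)^\kappa, \label{eq:cell}
\end{align}
where $C_\kappa$ depends only on $\kappa$.
If $N\le n$, then also $I(\Theta;S)\le C(d)L^2q\ln^{d+1}(n+1)$.
\end{lemma}
{\bf Proof.}
By subadditivity and H\"older's inequality, we may take $q=1$.
Since $0\le\Lambda\le\ln L$, all densities $dP_u/dP_0$ and their mixtures
lie between $e^{-|\xi|_1}/L$ and $e^{|\xi|_1}$.

Fix $\Theta$ with $N\ge1$ points.
Let $P_\Theta$ be the law of the observations listed in random order,
and let $\bar P$ be the average of $P_u$ over $\Theta$.
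When $j$ parameters remain unused, the next observation follows their average $\bar P_j$.
These parameters are a sample without replacement, so
\begin{align*}
E\chi^2(\bar P_j\|\bar P)\le j^{-1}\max_u\chi^2(P_u\|\bar P)\le L^2/j .
\end{align*}
The chain rule and convexity give $\KL(P_\Theta\|\bar P^N)\le L^2(1+\ln N)$.
Every marginal of $P_\Theta$ is $\bar P$. Hence, for every law $P'$,
\begin{align*}
\KL\big(P_\Theta\|(P')^N\big)\le L^2(1+\ln N)+N\,\KL(\bar P\|P').
\end{align*}

The density of $\bar P$ is $\int e^{u\cdot\xi}\nu(du)$ for a measure $\nu$ on $[-1,1]^d$ of mass at most one.
Put $h=\lceil\log_2N\rceil$.
If the moments of two such measures agree within $1/N$ up to total degree $h$, the densities differ by at most
\begin{align*}
e^{|\xi|_1}/N+2\sum_{j>h}|\xi|_1^j/j!\le2e^{2|\xi|_1}/N .
\end{align*}
Their $\chi^2$ divergence is then at most $4L^2/N^2$.
Classify the measures by their rounded moments, and choose one representative per class.
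For fixed $N$, Eq.~\ref{eq:cover} yields
\begin{align*}
I(\Theta;S)\le L^2(5+\ln N)+\binom{h+d}{d}\ln(2N+1).
\end{align*}
A random $N$ adds $H(N)$, which proves the last assertion of the lemma.
For Eq.~\ref{eq:cell}, use $\binom{h+d}d\le2^{\kappa h/2}(1-2^{-\kappa/2})^{-d}$ and Jensen's inequality,
together with $H(N)\le C_\kappa(EN)^\kappa$.
The last bound follows by comparison with the geometric distribution.
{\bf (End of Proof)}

\medskip
Under (A1), finitely many cells cover the family of laws of $T(x)$, $b\in B$.
The data $X^n$ depend on $w$ only through the multiset $\{b_{y_i}\}$.
Thus, for every prior and $n\ge2$,
\begin{align}
I(w;X^n)\le C\ln^{M+1}n. \label{eq:unlabeled}
\end{align}

\subsection*{Proof of Lemma \ref{lem:limit}}
Realize $S_\alpha$ by adding noise to $S_1$, and let $S_0$ be constant.
Then $J(\Theta)=I(\Theta;S_1|S_\alpha)$, so $c_{\alpha,\ell}$ is concave and nondecreasing.
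Gaussian location families form cells with $L=C^d$.
For $\ell\ge1$, Lemma \ref{lem:cell} therefore gives, with a new $C_\kappa$,
\begin{align}
c_{\alpha,\ell}(\rho)\le C_\kappa^d\rho^\kappa. \label{eq:power}
\end{align}
Along with the existence of the limit, we prove two statements about convex bodies $A$ whose inradius tends to infinity.
\begin{description}
\item[(U)] Every $\Theta\subset A$ with $EN\le\rho|A|$ satisfies $J(\Theta)\le(c_\alpha(\rho)+o(1))|A|$,
uniformly for bounded $\rho$.
\item[(L)] For fixed $\rho$, some $\Theta\subset A$ with a nonrandom $N\le\rho|A|$
satisfies $J(\Theta)\ge(c_\alpha(\rho)-o(1))|A|$.
\end{description}

Given a cubic grid, let $\Theta_j$ be the part of $\Theta$ in the cube with index $j\in\mathbb Z^d$.
Tag each observation with the index of the cube that contains its source,
and let $J^+$ be the increment for the tagged observations. Then
\begin{align}
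J^+\le\sum_jJ(\Theta_j),\quad\text{with equality if the $\Theta_j$ are independent.} \label{eq:sub}
\end{align}
Estimate each tag by the index of the cube that contains the observation.
If the mean $\ell^1$ error is at most $\epsilon$ per point at each positive precision used,
Eq.~\ref{eq:lattice} gives $|J^+-J|\le C\sqrt\epsilon\,EN$.

For the upper bound, shift a grid of side $\ell$ uniformly at random.
The indices of two given points $\theta,\xi$ have mean distance $|\theta-\xi|_1/\ell$,
so some shift has $\epsilon\le C/\ell$.
The cubes meeting $A$ have total volume between $|A|$ and $(1+o(1))|A|$.
By concavity and monotonicity,
\begin{align}
J(\Theta)/|A|\le(1+o(1))c_{\alpha,\ell}(\rho)+C\rho\ell^{-1/2}. \label{eq:up}
\end{align}

For the lower bound, let $\rho>0$, and take $\Theta_0\subset[0,\ell)^d$ with $N_0$ points and $EN_0\le\rho\ell^d$.
Use a grid of side $\ell'=\ell+2\sqrt\ell$,
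and put an independent centered copy of $\Theta_0$ in each cube contained in $A$.
All points are at distance at least $\sqrt\ell$ from the faces, so $\epsilon\le C/\sqrt\ell$.
Conditioning on $N_0$ lowers $J(\Theta_0)$ by at most $H(N_0)$ on average.
By the law of large numbers, we can fix the numbers of points in the copies
so that both these numbers and the conditional increments have averages close to their expectations.
Since $\ell'>\ell$, the resulting $\Theta$ has a nonrandom $N\le\rho|A|$ for large $A$, and
\begin{align}
J(\Theta)/|A|\ge(\ell')^{-d}\big\{J(\Theta_0)-H(N_0)-C\ell^{-1/4}EN_0\big\}-o(1). \label{eq:low}
\end{align}
Here $H(N_0)\le1+\ln(1+\rho\ell^d)$.
Eqs.~\ref{eq:up} and \ref{eq:low} show that $\limsup_\ell c_{\alpha,\ell}\le\liminf_\ell c_{\alpha,\ell}$,
and they give (L).
The limit is concave, and it is continuous at zero by Eq.~\ref{eq:power}.
Monotone functions with a continuous limit converge locally uniformly, which gives (U).

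Finally, let $\Theta_0$ be one uniform point of $[0,\ell)^d$.
Then $G_t(\Theta_0)=d\ln\ell-\frac d2\ln(2\pi e/t)+o(1)$ for $t>0$,
so $J(\Theta_0)\to\frac d2\ln(1/\alpha)$.
Eq.~\ref{eq:low} with $\rho=\ell^{-d}$ and (U) bound the slope of $c_\alpha$ at zero from below by this value.
For $\alpha>0$, Eq.~\ref{eq:time} gives the matching upper bound.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:main}}
For a prior $\varphi$ on $W_K$, put
\begin{align*}
\mathcal J(\varphi)=I(w;Z^n)-I(w;Z^m)=I(w;X_2|Z^m)+I(w;Y^n|\cD).
\end{align*}
These quantities are finite by Step 2 below.
The proof of Theorem \ref{th:three}, which does not use the present theorem,
shows that $(n-m)D_*(n)=\sup_\varphi I(w;Y^n|\cD)$.
Also, $I(w;X_2|Z^m)\le I(w;X^n)$ by conditional independence.
In view of Theorem \ref{th:three} and Eq.~\ref{eq:unlabeled}, it suffices to prove
\begin{align}
n^{-\gamma}\sup_\varphi\mathcal J(\varphi)\to\Phi_\alpha(z)\in(0,\infty). \label{eq:goal}
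\end{align}
All estimates in Steps 1--4 are uniform in the prior.

\paragraph{Step 1: Poisson sampling.}
Put $\tau=n^{2/(d+2)}$ and $s_k=n^\gamma a_k$, so that
\begin{align*}
na_k=\tau s_k,\qquad \sum_ks_k=n^\gamma=\tau^{d/2}.
\end{align*}
Let the sample size be Poisson with mean $tn$, where $t$ ranges over a fixed compact subset of $(0,2]$.
The vectors $U_k=\sum_{i:y_i=k}(1,T(x_i))\in\R^d$ are then independent given $w$.
Their laws form an exponential family with the natural parameter $(\ln s_k-\psi(b_k),b_k)$.
The mean is $t\tau\mu_k$ and the covariance is $t\tau\Sigma(\mu_k)$, where $\mu_k=\mu(s_k,b_k)$ and
\begin{align*}
\mu(s,b)=s(1,\nabla\psi(b)),\qquad \Sigma(\mu(s,b))=sE_b\big[(1,T)(1,T)^\top\big].
\end{align*}
On $s>0$ and the interior of the natural parameter space,
$\mu$ is a diffeomorphism onto an open set $\Omega\subset\R^d$.
Its Jacobian is $s^M\det\nabla^2\psi$, and $\det\Sigma=s^d\det\nabla^2\psi$. Therefore
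\begin{align}
v(d\mu):=\det\Sigma(\mu)^{-1/2}d\mu=s^{d/2-1}\sqrt{\det\nabla^2\psi(b)}\,ds\,db. \label{eq:volume}
\end{align}
By exchangeability and sufficiency within clusters, the multiset of nonzero $U_k$ is sufficient. Thus
\begin{align*}
F(t):=I\big(w;\{U_k:U_k\ne0\}\big)=\sum_je^{-tn}\frac{(tn)^j}{j!}\,I(w;Z^j).
\end{align*}

\paragraph{Step 2: Small and large clusters.}
Consider the clusters with $tna_k\in(2^j,2^{j+1}]$ for an integer $j\ge0$.
There are at most $2n2^{-j}$ of them.
Their possible natural parameters form a set of bounded diameter.
Cover it by $C2^{jd/2}$ cubes of half-side $c2^{-j/2}$ centered in the set,
and use the observation $\xi=c2^{-j/2}(U-E_0U)$ in each cube.
For $|u|_\infty\le5$ and a small fixed $c$, the compound Poisson formula and (A1) give
\begin{align*}
\ln E_0e^{u\cdot\xi}\le2^{j+1}E_b[e^\omega-1-\omega]\le C,\qquad \omega=c2^{-j/2}u\cdot(1,T).
\end{align*}
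The cubes are therefore cells with a common constant.
By Lemma \ref{lem:cell}, the information in these clusters is at most
\begin{align*}
C2^{jd(1-\kappa)/2}(n2^{-j})^\kappa=Cn^\gamma(2^j/\tau)^{(d+2)(\gamma-\kappa)/2}.
\end{align*}
The two choices $\kappa=(d\pm1)/(d+2)$ give the bound $Cn^\gamma\min(2^j/\tau,\tau/2^j)^{1/2}$.

Among the clusters with $tna_k\le1$, let $\Theta_r$ be the multiset of the $b_k$
of those with exactly $r\ge1$ observations.
Its expected size is at most $2n/r!$.
Given $(\Theta_r)_{r\ge1}$, the unordered data of these clusters do not depend on $w$.
As above, $Cr^{M/2}$ cells cover the laws of a sum of $r$ copies of $T$.
Their information is thus at most $C\sum_rr^{M/2}(n/r!)^{1/4}\le Cn^{1/4}$.

Summing these bounds gives $F(t)\le Cn^\gamma$.
It also shows that any subcollection, determined by $w$, of the clusters with $s_k\notin[\epsilon,1/\epsilon]$
carries information at most
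\begin{align}
(C\sqrt\epsilon+o(1))n^\gamma. \label{eq:tail}
\end{align}
Since $I(w;Z^j)$ is nondecreasing in $j$, the bound on $F(2)$ implies $I(w;Z^j)\le Cj^\gamma$ for all $j$.
Poisson tail bounds now give, for the positive values $t\in\{\alpha,1\}$,
\begin{align}
F(t-n^{-1/4})-o(1)\le I(w;Z^{\lfloor tn\rfloor})\le F(t+n^{-1/4})+o(1). \label{eq:depois}
\end{align}
Only these at most four arguments of $F$ are needed below.

\paragraph{Step 3: Gaussian approximation.}
Fix $\epsilon$, and let $\cM=\mu([\epsilon,1/\epsilon]\times B)$.
Take a cubic grid of side $\delta$, and let $\cA$ be the set of its cubes that meet $\cM$.
For small $\delta$, these cubes lie in a fixed compact subset of $\Omega$ on which $s\ge\epsilon/2$.
They contain at most $2n^\gamma/\epsilon$ of the $\mu_k$.
The \emph{tag} of a vector is the member of $\cA$ containing it, or ``none.''
We call the grid \emph{good} for the prior if, at each required $t$,
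the expected number of $k$ for which $\mu_k$ and $\hat\mu_k=U_k/(t\tau)$ have different tags
is at most $C_{\epsilon,\delta}n^\gamma\tau^{-1/2}$.

For $A\in\cA$, let $\Sigma_A$ be the value of $\Sigma$ at its center, and put
\begin{align*}
\Theta_A=\big\{\theta_k=\sqrt\tau\,\Sigma_A^{-1/2}\mu_k:\ \mu_k\in A\big\}.
\end{align*}
Let $J^+$ be the increment of the Gaussian system in which each $\Theta_A$ is observed separately.
We claim that, for a good grid,
\begin{align}
|\mathcal J(\varphi)-J^+|\le\big(C\sqrt\epsilon+C_\epsilon\delta^{1/3}+o(1)\big)n^\gamma. \label{eq:transfer}
\end{align}

First attach to each nonzero $U_k$ the tag of $\mu_k$.
In Eq.~\ref{eq:mark}, let $r$ put probability $1-1/n$ on the tag of $\hat\mu_k$ and spread the rest evenly.
The expected number of nonzero $U_k$ is at most $2n$,
so the information increases by $O(n^\gamma\tau^{-1/2}\ln n)$.
Next reveal, for each $A\in\cA$, the number of its clusters with $U_k=0$. This adds $O(\ln n)$.
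Then delete the observations tagged ``none.'' The loss is bounded by Eq.~\ref{eq:tail}.

What remains is, for each $A$, the multiset of $\xi_k=\sqrt\tau\,\Sigma_A^{-1/2}\hat\mu_k$ with $\mu_k\in A$.
The vector $\xi_k$ has mean $\theta_k$ and covariance $t^{-1}(\mathrm{Id}+O_\epsilon(\delta))$.
The central limit theorem holds uniformly over the compact parameter set,
and bounded second moments make it valid in the Wasserstein distance of order one.
For large $n$, we can therefore couple $\xi_k$, independently over $k$,
with $\xi_k'=\theta_k+g_k/\sqrt t$ so that $E[|\xi_k-\xi_k'|_1\,|\,w]\le C_\epsilon\delta$.

Round both observations to a fine grid of side $h=\delta^{1/3}$.
For some shift of this grid, the rounded indices differ by at most $C_\epsilon\delta^{2/3}$ per point on average.
Apply Eq.~\ref{eq:lattice} in both directions.
The informations in the two rounded systems differ by at most $C_\epsilon\delta^{1/3}n^\gamma$.

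It remains to bound the loss due to rounding.
For a fine cube with center $c$, let $\theta_c$ be the nearest point of the closure of $\sqrt\tau\,\Sigma_A^{-1/2}A$.
In Eq.~\ref{eq:mark}, let $r$ be the law of the observation under $\theta_c$, conditioned on that cube.
In either system, the log-likelihood ratio of $\theta_k$ to $\theta_c$ is affine in the observation.
Its slope is at most $C_\epsilon|\theta_k-\theta_c|\le C_\epsilon|\theta_k-c|$.
The divergence between the conditional laws is at most the oscillation of this function on the cube,
namely $C_\epsilon h|\theta_k-c|$, whose mean is at most $C_\epsilon h$.
Rounding thus loses at most $C_\epsilon\delta^{1/3}n^\gamma$.

We have approximated $F(t)$ by the Gaussian information at precision $t$.
By Eq.~\ref{eq:time}, whose proof is unaffected by tags,
changing $t$ by $n^{-1/4}$ changes the latter by $o(n^\gamma)$.
Eq.~\ref{eq:depois} now proves Eq.~\ref{eq:transfer}.

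\paragraph{Step 4: Upper bound.}
Every prior has a good grid. To see this, shift the grid uniformly at random.
If $s_k\ge\epsilon/4$, the two tags differ with probability at most
\begin{align*}
E|\hat\mu_k-\mu_k|_1/\delta\le C\delta^{-1}\sqrt{s_k/\tau}\le C_{\epsilon,\delta}\,s_k\tau^{-1/2}.
\end{align*}
If $s_k<\epsilon/4$, they differ only when the first coordinate of $\hat\mu_k$ is at least $\epsilon/2$.
By Chebyshev's inequality, this has probability at most $C_\epsilon s_k/\tau$.
Summing over $k$ shows that some shift is good.

The parallelepiped $\sqrt\tau\,\Sigma_A^{-1/2}A$ has volume $n^\gamma v_A$, where $v_A=(1+O_\epsilon(\delta))v(A)$.
Let $\rho_An^\gamma v_A$ be the expected size of $\Theta_A$.
The numbers $\rho_A$ are bounded for fixed $\epsilon,\delta$. Eq.~\ref{eq:sub} and (U) give
\begin{align*}
n^{-\gamma}J^+\le\sum_{A\in\cA}v_Ac_\alpha(\rho_A)+o(1).
\end{align*}
The step function $\rho$ equal to $\rho_A$ on $A$ satisfies
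\begin{align*}
\int s\rho\,dv\le1+O_\epsilon(\delta),\qquad
\int\rho\,dv\le(1+O_\epsilon(\delta))\min(K/n^\gamma,2/\epsilon).
\end{align*}
By Eq.~\ref{eq:power} and the Cauchy--Schwarz inequality,
the part of $\int c_\alpha(\rho)dv$ outside $\cM$ is at most $C_\epsilon v(\bigcup_{\cA}A\setminus\cM)^{1/2}$.
This tends to zero with $\delta$, uniformly in the shift.
On $\cM$, average $\rho$ over $b$ using Eq.~\ref{eq:volume}; by concavity, the integral does not decrease.
Dividing the result by a factor $1+O_\epsilon(\delta)+o(1)$ enforces Eq.~\ref{eq:feasible},
and lowers the integral by at most the same factor.
Let $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$ in Eq.~\ref{eq:transfer}.
We obtain $\limsup n^{-\gamma}\sup_\varphi\mathcal J(\varphi)\le\Phi_\alpha(z)$.

\paragraph{Step 5: Lower bound.}
By monotone convergence, it is enough to consider a bounded $\rho(s)$ with compact support in $(0,\infty)$
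that satisfies both inequalities of Eq.~\ref{eq:feasible} strictly.
Choose $\epsilon$ so that $[\epsilon,1/\epsilon]$ contains the support, and fix a grid of small side $\delta$.
For each cube $A\subset\cM$, let $\rho_A$ be the $v$-average of $\rho$ on $A$,
and let $A'$ be the concentric cube of side $(1-\delta)\delta$.
By (L), there are independent multisets $\Theta_A\subset\sqrt\tau\,\Sigma_A^{-1/2}A'$,
each with at most $\rho_An^\gamma v_A$ points, such that
\begin{align*}
J(\Theta_A)\ge\big\{(1-\delta)^dv_Ac_\alpha(\rho_A)-o(1)\big\}n^\gamma .
\end{align*}
Each point determines a pair $(s,b)$ with $b\in B$, and hence a cluster with the mixing ratio $s/n^\gamma$.
For small $\delta$ and large $n$, there are fewer than $K$ such clusters,
and the sum of their ratios is bounded away from one from above.
Give the remaining mass to one further cluster; its tag is ``none'' for large $n$.
This defines a prior on $W_K$.

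The grid is good: by Chebyshev's inequality, each cluster in an $A'$ has a wrong tag with probability $O(1/\tau)$,
and the additional cluster contributes at most one.
Moreover, $J^+=\sum_AJ(\Theta_A)$.
Jensen's inequality gives $v(A)c_\alpha(\rho_A)\ge\int_Ac_\alpha(\rho)dv$, and the boundary of $\cM$ is null.
Taking the limits in Eq.~\ref{eq:transfer} as before, and then the supremum over $\rho$,
gives $\liminf n^{-\gamma}\sup_\varphi\mathcal J(\varphi)\ge\Phi_\alpha(z)$.
The limit is finite by Step 2 and positive by Lemma \ref{lem:limit}.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:three}}
Put $\mathcal B=\sup_\varphi I(w;Y^n|\cD)$.
Eq.~\ref{eq:var} gives $\mathcal B\le(n-m)D_*(n)\le(n-m)D_i(n)$.
For the upper bounds, fix $n$ and let $\delta>0$ be small.

We first pass to a finite parameter set.
The laws of $Z^n$, $w\in W_K$, are totally bounded in total variation.
Indeed, after the $b_k$ are rounded to a finite subset of $B$, they are mixtures of finitely many fixed laws.
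Mixing $(a_k)$ with the uniform ratios on the first $\min(K,n)$ components makes each of these ratios at least $\delta$,
and changes the law of $Z^n$ by at most $n^2\delta$.
Hence there is a finite set $W'\subset W_K$ of parameters with this property
whose laws approximate all the laws within $(n^2+1)\delta$.

For $w'\in W'$ and every partition $Y^n$ that extends $Y^m$ and has at most $K$ blocks,
\begin{align*}
-\ln p(Y^n|\cD,w')\le-\ln p(Y^n|X^n,w')\le n\ln\frac1\delta+C\sum_{j=1}^n(1+|T(x_j)|).
\end{align*}
The last expression also bounds $-\ln p_{i,\varphi}(Y^n|\cD)$ for every prior on $W'$.
By the Cauchy--Schwarz inequality, replacing $w$ by its approximant $w'$
changes the mean of $-\ln p_{i,\varphi}$ by $O(\sqrt\delta\ln(1/\delta))$.
The conditional entropy of $Y^n$ given $\cD$ is uniformly continuous in total variation,
because $Y^n$ takes finitely many values. Therefore, uniformly in such priors,
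\begin{align}
\sup_{w\in W_K}R(w,p_{i,\varphi})\le\max_{w'\in W'}R(w',p_{i,\varphi})+o(1)\qquad(\delta\to0). \label{eq:net}
\end{align}

The vector $r(\varphi)=(R(w',p_{i,\varphi}))_{w'\in W'}$ is continuous on the simplex of priors, by dominated convergence.
Apply Brouwer's theorem to the map that sends $\varphi$ to the Euclidean projection of $\varphi+r(\varphi)$ onto the simplex.
At a fixed point, $r(\varphi)\cdot(\varphi'-\varphi)\le0$ for all priors $\varphi'$.
The maximum of the errors thus equals their $\varphi$-average:
\begin{align}
\max_{w'\in W'}R(w',p_{i,\varphi})=I(w;Y^n|\cD)+E\,\KL(p_{3,\varphi}\|p_{i,\varphi}). \label{eq:fixed}
\end{align}
The last term vanishes for $i=3$.
Otherwise it is at most $E\,\KL(\varphi_3(\cdot|\cD)\|\varphi_i(\cdot|\cD))$.
Given $X^n$, the three posteriors arise from $\varphi$, $\varphi(\cdot|X_2)$, and $\varphi(\cdot|X^n)$
by updating with the same likelihood $p(Y^m|X^n,w)=p(Y^m|X_1,w)$.
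By the chain rule, a common update does not increase the expected divergence.
The term is therefore at most $I(w;X^n)$ for $i=1$, and at most $I(w;X_1|X_2)\le I(w;X^n)$ for $i=2$.
Letting $\delta\to0$ in Eqs.~\ref{eq:net} and \ref{eq:fixed} gives $(n-m)D_3(n)\le\mathcal B$
and, by Eq.~\ref{eq:unlabeled}, $(n-m)D_i(n)\le\mathcal B+C\ln^{M+1}n$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:coef}}
(i) Lemma \ref{lem:limit} gives $\Phi_\alpha(z)\le z\frac d2\ln(1/\alpha)$.
For $z\le1$, the function equal to $\rho=zd/(2V)$ on $(0,1]$ and to zero elsewhere satisfies Eq.~\ref{eq:feasible}.
Its value is $zc_\alpha(\rho)/\rho$, and the same lemma applies.

(ii) The substitution $s=V^{-2/(d+2)}s'$ reduces the variational problem with $z=\infty$ to the case $V=1$,
and multiplies its value by $V^{2/(d+2)}$.
The inequalities follow from Eq.~\ref{eq:goal} with $K=\infty$ and
\begin{align*}
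\sup_\varphi I(w;Z^n)-\sup_\varphi I(w;Z^m)\le\sup_\varphi\mathcal J(\varphi)\le\sup_\varphi I(w;Z^n).
\end{align*}

(iii) Here $d\ge4$, and all constants are absolute.
Put $\cN_*=(2\pi e)^{-d/2}$, and parameterize the density by $\rho=(2\pi e\lambda)^{-d/2}$.
The main step is the bound, for the label ratio zero,
\begin{align}
c_0(\rho)/\rho\le\tfrac{d+1}2\ln_+\lambda+C\sqrt d. \label{eq:high}
\end{align}
By (L), it suffices to consider multisets with a nonrandom number $N\le\rho\ell^d$ of points in $A=[0,\ell]^d$,
and to let $\ell\to\infty$.
Fix a realization $\Theta$.
Let $\cN(\xi|\theta)$ be the Gaussian density with unit covariance, and let $\bar f$ be its average over $\theta\in\Theta$.
Let $\theta'$ be a point of $d^{-1/2}\mathbb Z^d$ nearest to $\theta$, so that $|\theta-\theta'|\le1/2$.
Draw $j=\lceil\rho\ell^d/d\rceil$ points $\vartheta_1,\dots,\vartheta_j$ from $\Theta$ with replacement, and define the densities
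\begin{align*}
r(\xi)=\frac12u(\xi)+\frac1{2j}\sum_{i=1}^j\cN(\xi|\vartheta_i'),\qquad
u(\xi)=\frac{\exp\{-\mathrm{dist}_1(\xi,A)/\sqrt\ell\}}{(\ell+2\sqrt\ell)^d}.
\end{align*}

Let $\theta$ be uniform on $\Theta$, and let $\xi$ follow $\cN(\cdot|\theta)$. The quantity
\begin{align*}
\Delta(\xi,\theta)=\bigg|\ln\frac{\cN(\xi|\theta)}{\cN_*}\bigg|+\bigg|\ln\frac{\cN(\xi|\theta')}{\cN_*}\bigg|
\end{align*}
has mean at most $C\sqrt d$.
Put $\beta=2E[\Delta|\xi]$, and let $q=q(\xi)$ be the fraction of points of $\Theta$ with $\Delta(\xi,\theta)\le\beta$.
By Markov's inequality, these points have conditional probability at least $1/2$ given $\xi$.
Hence $\bar f(\xi)\le2q\cN_*e^\beta$.
The number $\nu$ of such points among the $\vartheta_i$ is binomial, so $E[1/(1+\nu)]\le1/(jq)$. Also,
\begin{align*}
r(\xi)\ge\tfrac12(1+\nu)\min\{u(\xi),\cN_*e^{-\beta}/j\}.
\end{align*}
Jensen's inequality over the draw gives
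\begin{align*}
E\ln\frac{\bar f(\xi)}{r(\xi)}\le\ln4+2\beta+\ln_+\frac{\cN_*}{j\,u(\xi)}.
\end{align*}
Integrate this against $\bar f$, and note that $\cN_*\ell^d/j\le d\lambda^{d/2}$.
For large $\ell$, some draw satisfies $\KL(\bar f\|r)\le\frac d2\ln_+\lambda+C\sqrt d$.

The randomly ordered observations have a density at most $(N^N/N!)\prod_i\bar f(\xi_i)$.
Their divergence from $r^N$ is therefore at most $N+N\,\KL(\bar f\|r)$.
The density $r$ is specified by a multiset of $j$ points among $P=(1+o(1))d^{d/2}\ell^d$ lattice sites.
The logarithm of the number of choices is at most
\begin{align*}
j\ln\{e(1+P/j)\}\le\rho\ell^d\big(\tfrac12\ln_+\lambda+C\ln d\big)
\end{align*}
for large $\ell$. Eq.~\ref{eq:cover} now proves Eq.~\ref{eq:high}.

We have $c_\alpha\le c_0$ and $c_\alpha(\rho)/\rho\le\frac d2\ln(1/\alpha)$.
Eq.~\ref{eq:power} with $\kappa=1/2$ gives $c_\alpha(\rho)/\rho\le(C\lambda)^{d/4}$,
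which is at most $C\lambda$ when $\lambda\le1/C$.
Combine these bounds with Eq.~\ref{eq:high} and the identity
\begin{align*}
g(\alpha)=\sup_{\lambda>0}\lambda^{-1}\min\{\ln_+\lambda,\ln(1/\alpha)\}.
\end{align*}
For all $\rho$, we obtain
\begin{align*}
c_\alpha(\rho)\le\bigg(\frac{d\,g(\alpha)}{4\pi e}+C\sqrt d\bigg)\rho^{1-2/d},\qquad
c_\alpha(\rho)\le Cd\,\rho^{1-1/d}.
\end{align*}
Let $\int\rho(s)s^{d/2}ds\le1$.
Use the first bound for $s\le d$ and the second for $s>d$. H\"older's inequality yields
\begin{align*}
\int_0^\infty c_\alpha(\rho(s))s^{d/2-1}ds
&\le\bigg(\frac{d\,g(\alpha)}{4\pi e}+C\sqrt d\bigg)d^{2/d}+Cd\bigg(\int_d^\infty s^{-d/2}ds\bigg)^{1/d}\\
&\le\frac{d\,g(\alpha)}{4\pi e}+C\sqrt d .
\end{align*}

For the lower bound, take $\lambda=\min(e,1/\alpha)$,
and let $\Theta$ consist of $N=\lfloor\rho\ell^d\rfloor$ independent uniform points of $[0,\ell)^d$.
The randomly ordered observations have differential entropy at least $N\ln\ell^d$.
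Given $\Theta$, their entropy is at most $\ln N!-N\ln\cN_*$.
Thus $G_1(\Theta)\ge N\frac d2\ln\lambda$.
For $\alpha>0$, we have $G_\alpha(\Theta)=G_1(\sqrt\alpha\,\Theta)$,
and this rescaling replaces $\lambda$ by $\alpha\lambda\le1$.
By Eq.~\ref{eq:high} and (U), $G_\alpha(\Theta)\le CN\sqrt d+o(\ell^d)$. Hence
\begin{align*}
c_\alpha(\rho)/\rho\ge\tfrac d2\ln\lambda-C\sqrt d .
\end{align*}
Use this constant density on $(0,s_0]$, where $\rho s_0^{d/2+1}=d/2+1$.
Then $s_0=2\pi e\lambda\{1+O(d^{-1}\ln d)\}$, and
\begin{align*}
\Gamma_d(\alpha)\ge\frac{c_\alpha(\rho)}{\rho s_0}\ge\frac{d}{4\pi e}\frac{\ln\lambda}{\lambda}-C\sqrt d
=\frac{d\,g(\alpha)}{4\pi e}-C\sqrt d .
\end{align*}
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:prior}}
Let the true parameter have $n$ components with $a_k=1/n$ and $b_k=b^*\in B$.
Then $Y^n$ is independent of $X^n$, and its probability depends only on its block sizes.
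On the partitions extending $Y^m$, the estimation has the form
\begin{align*}
p_{3,\varphi_n}(Y^n|\cD)\propto e_n(Y^n)\prod_{A\in Y^n}f_Q(x_A),\qquad
f_Q(x_A)=\int\prod_{i\in A}f(x_i|b)\,Q(db),
\end{align*}
where $e_n$ also depends only on the block sizes.
We may assume $e_n>0$, since otherwise the error is infinite.

Consider the one-element and two-element blocks of $Y^n$ that lie in $\{m+1,\dots,n\}$.
Computing the means and applying the bounded-differences inequality shows that their numbers, divided by $n$,
converge in probability to $(1-\alpha)/e$ and $(1-\alpha)^2/(2e)$.
The smaller number $L$ thus satisfies $EL\ge cn$ for large $n$, with $c>0$.
Choose uniformly a matching of size $L$ between the two kinds of blocks.
Let $\mathcal G$ record the $L$ three-element unions and, separately, all unmatched blocks.

Given $\mathcal G$, there are $3^L$ compatible partitions.
They have the same block sizes, the same $Y^m$, and the same probability of producing $\mathcal G$.
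The true conditional distribution on them is therefore uniform.
Under the estimation, the triples are split independently,
and the pair $\{i,j\}$ is chosen with probability proportional to
\begin{align*}
h(x_i,x_j)=\frac{f_Q(x_i,x_j)}{f_Q(x_i)f_Q(x_j)} .
\end{align*}
The chain rule gives $R(w,p_{3,\varphi_n})\ge c_Q\,EL$.
Here $c_Q$ is the expected divergence between the two distributions for one triple
$x_1,x_2,x_3$ drawn independently from $f(\cdot|b^*)$; it does not depend on $n$.

Suppose that $c_Q=0$. Then $h(x_1,x_2)=h(x_1,x_3)=h(x_2,x_3)$ almost surely,
so $h$ is almost everywhere constant. Integration shows that the constant is one.
Hence, for every event $E$, the probability $P_b(E)$ has zero variance under $Q$.
By minimality of the family, $Q$ is a point mass, contrary to the assumption.
{\bf (End of Proof)}

\end{document}
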